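# Tuning parameter calibration for personalized prediction under arbitrary design and unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge parameter that works well on average can work poorly for a given patient. Huang, Düren, Hellton, and Lederer calibrate it patient by patient and prove an oracle inequality with constant 3 for orthonormal designs. We extend their inequality to all designs with the optimal constant 1, and we observe that its benchmark is never better than least squares. Our main result is an oracle inequality with a benchmark that does reflect the gains of regularization. It holds in finite samples for every design, including those with more parameters than samples, and for every exchangeable noise vector, without conditions on moments or symmetry. The key is that the cross-validation residuals of any prediction method dominate the noise, up to a factor 8, in all permutation-invariant seminorms that vanish on constants. Lower bounds complement the result.

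**Keywords:** personalized prediction, ridge regression, oracle inequality, exchangeability, majorization.

## 1. Introduction

Personalized medicine uses a patient's molecular profile to predict that patient's response to treatment. Such profiles often have more coordinates than there are patients, so the predictions must be regularized, for example by ridge regression. The amount of regularization is usually chosen to minimize an error averaged over patients. Hellton and Hjort (2018) proposed choosing it for each patient separately.

Huang et al. (2019) gave a finite-sample guarantee for such a choice, building on Lepskii (1990) and Chichignoud, Lederer and Wainwright (2016). Their scheme needs no information about the noise. Its guarantee, however, is proved only for orthonormal designs, which rules out the high-dimensional case.

General designs are well understood for Gaussian noise of known level (Goldenshluger and Pereverzev, 2000; Spokoiny and Vial, 2009). For unknown noise, the closest work is Spokoiny and Willrich (2019). They calibrate Lepskii's method by resampling the residuals of a pilot fit, an idea that we adopt. Their theory allows heteroscedasticity but needs Gaussian noise and a sufficiently accurate pilot. Chichignoud and Lederer (2014) treat heavy tails with local M-estimators. Permutation tests handle all exchangeable noise (Lei and Bickel, 2021; Guan, 2024; Wen, Wang and Wang, 2025), but they eliminate the nuisance covariates exactly and so need more samples than parameters.

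In this paper, we prove an oracle inequality for personalized prediction with no condition on the design, the tails of the noise, or the quality of the pilot. To our knowledge, it is the first such inequality. In this generality, the noise distribution cannot be estimated. We show that it can still be bounded from above, and that this suffices for calibration.

Section 2 sets up the problem and recalls the earlier guarantee. Section 3 contains the method and the theory, Section 4 the computation, and Section 5 an application. Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Setup

We observe
$$y=X\beta^*+u,$$
with a fixed design $X\in\mathbb R^{n\times p}$, $n\ge2$, and noise $u\in\mathbb R^n$. As in Huang et al. (2019), $\beta^*$ lies in the row space of $X$. For a patient with fixed covariates $z\in\mathbb R^p$, the target is $\theta:=z^\top\beta^*$.

The ridge path is $\hat\beta[t]:=(X^\top X+tI)^{-1}X^\top y$, extended continuously by $\hat\beta[0]:=X^+y$ and $\hat\beta[\infty]:=0$. Its predictions are
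$$\hat\theta_t:=z^\top\hat\beta[t]=a_t^\top y,\qquad a_t:=X(X^\top X+tI)^{-1}z,$$
with $a_0$ and $a_\infty$ defined as limits. In particular, $\hat\theta_0-\theta=a_0^\top u$. Given a grid $\mathcal T=\{t_1<\dots<t_m\}\subset[0,\infty]$, we want to compete with the grid point whose personalized error $|\hat\theta_t-\theta|$ is smallest.

Huang et al. work with the euclidean distance ridge (edr), whose penalty is $r\|\beta\|_2$. It traces the same path, with $r=2t\|\hat\beta[t]\|_2$. Their bounds involve $c[z,r]\|z\|_2r$, where $c[z,r]$ is the absolute cosine between $z$ and the estimator. If $X^\top X=I$, then $t\hat\beta[t]=\hat\beta[0]-\hat\beta[t]$, so this quantity equals
$$\Delta[t]:=2|\hat\theta_0-\hat\theta_t|.$$
The value at their oracle tuning parameter is therefore
$$\Delta_o:=\min\bigl\{\Delta[t]:t\in\mathcal T,\ \Delta[t]\ge2|a_0^\top u|\bigr\},$$
with $\min\emptyset=\infty$. Their Theorem 3.1 states that, for orthonormal design, their choice has error at most $3\Delta_o$.

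## 3. Methodology

The definitions of $\Delta[t]$ and $\Delta_o$ make sense for every design, and an elementary argument gives the best constant.

**Theorem 3.1 (Arbitrary noise).** *Let $\check t$ minimize $\Delta[t]$ over $\mathcal T$. For every design and every noise vector,*
$$|\hat\theta_{\check t}-\theta|\le\Delta_o .$$
*No data-driven choice from $\mathcal T$ achieves a smaller constant at any $y$ with $\Delta[\check t]>0$.*

By definition, however, $\Delta_o\ge2|\hat\theta_0-\theta|$. A bound in terms of $\Delta_o$ thus cannot show that regularization helps. Our main goal is a bound that can.

From now on, we assume that $u$ is *exchangeable*: its law is invariant under permutations of the coordinates. This covers i.i.d. noise with any distribution.

Write $\mathbf 1$ for the vector of ones and $\bar x$ for the average of $x\in\mathbb R^n$. The bias and its monotone envelope are
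$$b[t]:=a_t^\top(X\beta^*+\bar u\mathbf 1)-\theta,\qquad B[t]:=\max_{s\in\mathcal T,\,s\le t}|b[s]|.$$
If the columns of $X$ are centered, then $a_t^\top\mathbf 1=0$, and $b[t]$ is the usual deterministic bias.

For a bounded random variable $Y\ge0$, the *expected shortfall* at level $\alpha\in(0,1)$ is the mean of its largest $\alpha$-fraction of values (see Föllmer and Schied, 2016):
$$\mathrm{ES}_\alpha[Y]:=\max_{0\le W\le1/\alpha,\ \mathbb EW=1}\mathbb E[WY]=\int_0^\infty\min\Bigl\{1,\frac{\mathbb P\{Y>s\}}\alpha\Bigr\}\,ds.\tag{3.1}$$
Fix $\delta\in(0,1)$, put $\alpha:=\delta/m$, and define
$$N_t[x]:=\mathrm{ES}_\alpha\bigl[\,|a_t^\top\Pi(x-\bar x\mathbf 1)|\,\bigr].$$
Here, $x$ is held fixed and $\Pi$ is a uniformly random permutation matrix.

We call a seminorm on $\mathbb R^n$ a *spread* if it is permutation invariant and vanishes at $\mathbf 1$. By (3.1), each $N_t$ is a spread. So is the sample standard deviation $\mathrm{sd}[x]:=\|x-\bar x\mathbf 1\|_2/\sqrt{n-1}$.

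**Lemma 3.1 (Fixed tuning parameters).** *With probability at least $1-\delta$,*
$$|\hat\theta_t-\theta|\le|b[t]|+N_t[u]\qquad\text{for all }t\in\mathcal T.\tag{3.2}$$
*Moreover, every $x\in\mathbb R^n$ satisfies*
$$N_t[x]\le\|a_t\|_2\,\min\Bigl\{\frac{\mathrm{sd}[x]}{\sqrt\alpha},\ 2\|x\|_\infty\sqrt{\log(2/\alpha)}\Bigr\}.\tag{3.3}$$

The term $N_t[u]$ is exactly the expected shortfall of the absolute stochastic error of $\hat\theta_t$, given the unordered noise values. Our oracle minimizes $B[t]+N_t[u]$. To imitate it, we need an observable substitute for $u$.

**Definition 3.1 (Cross-validation residuals).** Fix a partition of $\{1,\dots,n\}$ into $K\ge2$ folds $I_1,\dots,I_K$, each of size at least $n_0$. A *pilot* is a vector $\hat\mu\in\mathbb R^n$ whose entries in each fold are measurable functions of $X$ and the outcomes outside that fold. Set
$$e:=y-\hat\mu,\qquad\nu:=X\beta^*-\hat\mu,\qquad\eta:=\frac{100(1+\log K)}{n_0}.$$

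Thus $e=u+\nu$. The pilot can be a ridge fit, a lasso, or simply zero.

**Theorem 3.2 (Residuals dominate the noise).** *For every design, regression vector, pilot, and exchangeable noise, it holds with probability at least $1-\eta$ that*
$$N[u]\le8N[e]\qquad\text{simultaneously for all spreads }N.$$

The theorem plays the role of the inequality of Anderson (1955), by which a shift makes the norm of a symmetric unimodal vector stochastically larger. Here, the noise can be skewed or discrete, and the shift in each fold can depend on the other folds. Anti-concentration for a single permuted sum is studied in Berger et al. (2026).

We now form intervals around the predictions, in the spirit of Goldenshluger and Nemirovski (1997), and project onto them in turn.

**Definition 3.2 (Calibration by permuted residuals).** Let $C_i:=\bigl[\hat\theta_{t_i}-8N_{t_i}[e],\ \hat\theta_{t_i}+8N_{t_i}[e]\bigr]$. Set $\vartheta_m:=\hat\theta_{t_m}$. For $i=m-1,\dots,1$, let $\vartheta_i$ be the point of $C_i$ closest to $\vartheta_{i+1}$. Select the smallest $\hat t\in[t_1,t_m]$ with $\hat\theta_{\hat t}=\vartheta_1$.

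Such a $\hat t$ exists, because the path is continuous and $\vartheta_1$ lies in the convex hull of the grid predictions. The following is our main result.

**Theorem 3.3 (Oracle inequality).** *For every design, patient, regression vector, grid, pilot, and exchangeable noise, it holds with probability at least $1-\delta-\eta$ that*
$$\begin{aligned}\bigl|z^\top(\beta^*-\hat\beta[\hat t])\bigr|&\le\min_{t\in\mathcal T}\max\bigl\{B[t],\ |\hat\theta_t-\theta|+8N_t[e]\bigr\}\\&\le\min_{t\in\mathcal T}\bigl\{B[t]+N_t[u]+8N_t[e]\bigr\}.\end{aligned}\tag{3.4}$$
*In particular, the error is at most $\min_{t\in\mathcal T}\{B[t]+9N_t[u]+8N_t[\nu]\}$.*

The pilot need not be consistent. Whenever $N_t[\nu]$ is at most of the order of $N_t[u]$ at the oracle's choice of $t$, the scheme matches the oracle up to a constant. As an illustration, we consider light tails.

**Example 3.1 (Sub-Gaussian noise).** Let the $u_i$ be i.i.d. with $\mathbb E\exp(\lambda u_i)\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda$, where $\sigma$ is unknown. With probability at least $1-2\delta-\eta$,
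$$|\hat\theta_{\hat t}-\theta|\le\min_{t\in\mathcal T}\Bigl\{B[t]+18\bigl(\sigma+\|\nu\|_\infty\bigr)\|a_t\|_2\sqrt{\log(2m/\delta)}\Bigr\}.$$

We finally ask which features of Theorem 3.3 are necessary. For a constant $L\ge1$ and a measurable function $\tilde\theta$ of $y$, consider
$$|\tilde\theta-\theta|\le L\min_{t\in\mathcal T}\bigl\{B[t]+N_t[u]+N_t[e]\bigr\}.\tag{3.5}$$
We say that (3.5) *fails with probability at least $q$* if there are a design, patient, grid, and pilot for which every $\tilde\theta$ violates it with probability at least $q$ under some $\beta^*$ and some exchangeable noise.

**Theorem 3.4 (Limits of calibration).** *The following statements hold for every $L\ge1$.*

1. *For all $n$ and all partitions into $K$ folds, (3.5) fails with probability at least $K/n$.*
2. *Without the term $N_t[e]$, it fails with probability one.*
3. *If nonexchangeable noise is allowed, it fails with probability one.*
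4. *With $|b[t]|$ in place of $B[t]$, it fails with probability at least $1/3$. The same is true if the right-hand side is replaced by $L\min_{t\in\mathcal T}|\hat\theta_t-\theta|$.*
5. *Let $m\ge3$ and $\delta\le1/4$. If $N_t$ is computed at a level $\alpha>8L\delta/m$, then (3.5) fails with probability greater than $2\delta$ for $n=\lceil(m-2)/\delta\rceil-1$.*

By Part 1, $\eta$ has the optimal order for a fixed number of equal folds. For equal folds in general, its order is optimal up to the factor $1+\log K$. In Part 5, two nearly equal folds give $\eta\le\delta$ once $m$ exceeds a numerical constant. The level $\delta/m$ therefore has the optimal worst-case order.

## 4. Algorithm and Computation

### 4.1. Algorithm

The scheme has four steps.

*Step 1:* Compute $a_t$ and $\hat\theta_t$ for $t\in\mathcal T$ from one singular value decomposition of $X$.

*Step 2:* Compute the residuals $e$ and the values $N_t[e]$.

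*Step 3:* Carry out the $m-1$ projections of Definition 3.2.

*Step 4:* Solve $\hat\theta_{\hat t}=\vartheta_1$. The corresponding edr parameter is $\hat r=2\|X^\top(y-X\hat\beta[\hat t])\|_2$.

If a grid point is required, take one whose prediction is closest to $\vartheta_1$. Its error is at most $|\hat\theta_t-\theta|+2|\vartheta_1-\theta|$ for every $t\in\mathcal T$, and hence at most three times the bound (3.4).

### 4.2. Sampling the permutations

Step 2 needs only polynomially many permutations.

**Lemma 4.1 (Monte Carlo approximation).** *Let $\hat N_t[e]$ be computed from the empirical distribution of $M\ge41n^2\alpha^{-2}\log(2/\alpha)$ independent uniform permutations. Given the data, it holds with probability at least $1-\delta$ that*
$$8N_t[e]\le9\hat N_t[e]\le10N_t[e]\qquad\text{for all }t\in\mathcal T.$$
*With half-widths $9\hat N_t[e]$, the bound (3.4) holds with $10$ in place of $8$, with probability at least $1-2\delta-\eta$.*

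## 5. Application to an ill-conditioned design

Let $X$ have $n-1$ centered, orthogonal columns with squared norms $n/j^2$. Let $z_j=1/j$ and $|\beta_j^*|\le1/j$. Let the noise be i.i.d. from any fixed distribution with variance one. We use two nearly equal folds, the zero pilot, and the grid $t=n/k^2$ for $k=1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$. Then
$$B[t]\le\sum_{j\ge1}\frac1{k^2+j^2}\le\frac\pi{2k},\qquad\|a_t\|_2^2\le\frac1n\sum_{j\ge1}\Bigl(\frac{k^2}{k^2+j^2}\Bigr)^2\le\frac kn.$$
Moreover, $\mathrm{sd}[\nu]\le3/2$, and $\mathrm{sd}[u]\le2$ with probability tending to one. For fixed $\delta$, Theorem 3.3 and (3.3) give
$$|\hat\theta_{\hat t}-\theta|\le\min_k\Bigl\{\frac\pi{2k}+30\sqrt{\frac{km}{n\delta}}\Bigr\}=O\Bigl(\Bigl(\frac{\log n}{n\delta}\Bigr)^{1/3}\Bigr)$$
with probability at least $1-\delta-o(1)$.

In comparison, $\|a_0\|_2^2=1-1/n$. For Gaussian noise, the benchmark $\Delta_o\ge2|a_0^\top u|$ thus does not even tend to zero.

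## 6. Conclusion

Personalized calibration of ridge regression requires neither orthonormal design nor knowledge of the noise distribution. For arbitrary noise, Theorem 3.1 gives the earlier guarantee for all designs and with the best constant. For exchangeable noise, Theorem 3.3 attains a benchmark that can be smaller by a power of $n$.

The constants $8$ and $100$ are not optimized. In particular, Theorem 3.3 is informative only for folds with at least a few hundred samples, and we make no claim about performance in small studies. Exchangeability also excludes noise levels that depend on the covariates.

## Appendix A. Proofs

Let $w_1\ge\dots\ge w_n$ be the ordered entries of $u$. Breaking ties at random, write $u_i=w_{\rho(i)}$. By exchangeability, the rank map $\rho$ is a uniform permutation independent of $w$.

### A.1. Proof of Theorem 3.1

If $t\in\mathcal T$ and $\Delta[t]\ge2|a_0^\top u|$, then
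$$|\hat\theta_{\check t}-\theta|\le\Delta[\check t]/2+|a_0^\top u|\le\Delta[t].$$

For optimality, fix $y$ with $\Delta[\check t]>0$, and suppose that a rule selects $t\in\mathcal T$. Since $z$ is then not orthogonal to the row space, we can choose $\beta^*$ such that
$$\theta=\hat\theta_0+\operatorname{sign}[\hat\theta_0-\hat\theta_t]\,\Delta[\check t]/2.$$
Put $u=y-X\beta^*$. Then $\Delta_o=\Delta[\check t]$, and the error is $(\Delta[t]+\Delta[\check t])/2\ge\Delta_o$. ∎

### A.2. Proof of Lemma 3.1

We have $\mathbb P\{Y>\mathrm{ES}_\alpha[Y]\}\le\alpha$. Otherwise, the normalized indicator of this event would be an admissible $W$ in (3.1) with $\mathbb E[WY]>\mathrm{ES}_\alpha[Y]$.

Given $w$, the variable $\hat\theta_t-\theta-b[t]=a_t^\top(u-\bar u\mathbf 1)$ has the law of $a_t^\top\Pi(w-\bar w\mathbf 1)$. Since $N_t[u]=N_t[w]$, a union bound proves (3.2).

Now let $Y=|a_t^\top\Pi(x-\bar x\mathbf 1)|$. The vector $\Pi(x-\bar x\mathbf 1)$ has mean zero and covariance $\mathrm{sd}[x]^2(I-\mathbf 1\mathbf 1^\top/n)$, so
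$$\mathbb EY^2=\|a_t-\bar a_t\mathbf 1\|_2^2\,\mathrm{sd}[x]^2.\tag{A.1}$$
Every admissible $W$ satisfies $\mathbb EW^2\le1/\alpha$. The Cauchy–Schwarz inequality gives the first bound in (3.3).

Jensen's inequality under the density $W$ gives
$$\exp(\lambda N_t[x])\le\alpha^{-1}\,\mathbb E\exp(\lambda Y)\qquad(\lambda>0).\tag{A.2}$$
Barber (2024, Theorem 4) shows that every exchangeable $V\in[-1,1]^n$ satisfies
$$\mathbb E\exp\bigl(\lambda a^\top(V-\bar V\mathbf 1)\bigr)\le\exp\bigl((1+\epsilon_n)\lambda^2\|a\|_2^2/2\bigr)$$
for all $a\in\mathbb R^n$ and $\lambda\in\mathbb R$, with a constant $\epsilon_n\le1$. Hence
$$N_t[x]\le\lambda^{-1}\log(2/\alpha)+\lambda\|a_t\|_2^2\|x\|_\infty^2.$$
Optimizing over $\lambda$ gives the second bound. ∎

### A.3. Proof of Theorem 3.2

We may assume $\eta<1$, so that $n_0>100(1+\log K)$ and, in particular, $n_0\ge170$. We condition on $w$ throughout.

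Put $h=\lfloor n/2\rfloor$. Call an index $i$ *high* if $\rho(i)\le h$, and *low* otherwise. We will match many high indices $i$ to distinct low indices $i'$ with $\nu_{i'}\le\nu_i$. For such a pair,
$$e_i-e_{i'}\ge u_i-u_{i'}\ge u_i-w_{h+1}.\tag{A.3}$$

**Matching within a fold.** Arrange the indices of a fold from left to right by increasing $\nu_i$, breaking ties by index. Process its high indices in order of increasing rank. Match each to the nearest low index on its left that is still free, if there is one. Let $D_k$ be the number of unmatched indices among the first $k$ processed.

After these $k$ steps, consider the initial segment that ends just before the leftmost free low index. If no low index is free, take the whole fold.

All $D_k$ unmatched indices lie in this segment, since otherwise a free low index would have been available to them. Every low index in the segment is matched. Its partner also lies in the segment, since a partner further right would have had a nearer free index. Finally, every matched high index in the segment has its partner in the segment. The segment therefore contains exactly $D_k$ more processed high indices than low indices.

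**Probability of a bad fold.** Call the fold *bad* if $D_k>k/2$ for some $k$. The sequence $2D_k-k$ starts at zero and has increments $\pm1$. At the first such $k$, we thus have $k=2j-1$ and $D_k=j$ for some $j\ge1$.

Let $\mathcal A=(\rho(I_1),\dots,\rho(I_K))$ record the set of ranks in each fold. Call a fold *balanced* if at most $3/5$ of its indices are high. This property depends only on $\mathcal A$. If a balanced fold has $\ell$ low indices, then $\ell\ge2n_0/5\ge68$, and it has at most $3\ell/2$ high indices.

Condition on $\mathcal A$ and on the restriction of $\rho$ to the other folds. This fixes the pilot on the fold, and hence the left-to-right arrangement. The ranks within the fold remain uniformly permuted.

Read the fold from left to right. Step up at each of the $2j-1$ high indices of smallest rank, step down at each low index, and skip the rest. This gives a uniformly random path with $2j-1$ up-steps and $\ell$ down-steps. By the segment argument, $D_{2j-1}=j$ forces this path to reach height $j$.

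Only $j\le J:=\lfloor3\ell/4+1/2\rfloor$ can occur, and for these $j$ the path ends below height $j$. By the reflection principle (Feller, 1968, Chapter III), the paths that reach $j$ are in bijection with the paths of the same length that have $j-1$ down-steps. Their probability is
$$P_j=\binom{\ell+2j-1}{j-1}\Big/\binom{\ell+2j-1}{2j-1}=\prod_{i=0}^{j-1}\frac{j+i}{\ell+1+i}.$$

We have $P_1\le1/\ell$, $P_2\le6/\ell^2$, and $P_3\le60/\ell^3\le2/\ell^2$. Each factor of $P_J$ is at most $(2J-1)/(\ell+J)\le6/7$. Therefore
$$P_J\le(6/7)^{3\ell/4-1/2}\le2/\ell^2,$$
because $\ell^2(6/7)^{3\ell/4-1/2}$ is decreasing for $\ell\ge68$ and below $1.93$ at $\ell=68$.

The ratios $P_{j+1}/P_j=(4j+2)/(\ell+j+1)$ increase with $j$. Hence $P_j\le\max\{P_3,P_J\}$ for $3\le j\le J$. For a balanced fold, we conclude that
$$\mathbb P\{\text{the fold is bad}\mid\mathcal A\}\le\frac1\ell+\frac6{\ell^2}+\frac{3\ell}4\cdot\frac2{\ell^2}\le\frac3\ell\le\frac{7.5}{n_0}.\tag{A.4}$$

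**Combining the folds.** Define the $\mathcal A$-measurable variables
$$\Gamma_f:=\max_{1\le k\le n}\frac{|\rho(I_f)\cap\{1,\dots,k\}|}k .$$
The ratios are running averages of exchangeable indicators with mean $\gamma_f:=|I_f|/n$, so they form a reverse martingale. Doob's maximal inequality gives $\mathbb P\{\Gamma_f\ge x\}\le\gamma_f/x$. Since $\Gamma_f\le1$,
$$\sum_f\mathbb E\Gamma_f\le\sum_f\gamma_f\bigl(1+\log(1/\gamma_f)\bigr)\le1+\log K.$$
By (A.4) and Markov's inequality,
$$\mathbb P\Bigl\{\sum_{f\text{ balanced and bad}}\Gamma_f>\frac14\Bigr\}\le\frac{30(1+\log K)}{n_0}.$$

By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), each fold is unbalanced with probability at most $\exp(-n_0/50)$. Since $K\le\exp(n_0/100-1)$, the probability that some fold is unbalanced is at most $\exp(-1-n_0/100)\le14/n_0$.

With probability at least $1-\eta/2$, neither of these events occurs. Then, for every $k\le h$, at least $3k/4$ of the ranks $1,\dots,k$ lie in folds that are not bad. In each such fold, at least half of them are matched. Thus
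$$\text{at least }3k/8\text{ of the ranks }1,\dots,k\text{ are matched, for every }k\le h.\tag{A.5}$$

**Majorization.** Let $e_{(1)}\ge\dots\ge e_{(n)}$ be the ordered residuals, and put
$$g_j:=e_{(j)}-e_{(n+1-j)},\qquad G_k:=\sum_{j\le k}g_j.$$
The vector $g$ is nonincreasing and sums to zero. Moreover, $G_k=G_{n-k}$ and $0\le G_1\le\dots\le G_h$.

For $j\le h$, set $w_j^+:=w_j-w_{h+1}$ and $w_j^-:=w_{h+1}-w_{n+1-j}$. Both sequences are nonnegative and nonincreasing. For $k\le h$,
$$\frac38\sum_{j\le k}w_j^+\le\sum_{j\le k,\ j\text{ matched}}w_j^+\le G_k.$$
The first inequality follows from (A.5) and summation by parts. The second follows from (A.3), because a sum of differences of residuals over at most $k$ disjoint pairs is at most $G_k$.

Apply the same argument to $(-u,-\nu,-e)$ with the ranks reversed, using $w_{n-h}\ge w_{h+1}$. Outside another event of probability at most $\eta/2$, it gives $\frac38\sum_{j\le k}w_j^-\le G_k$ for all $k\le h$.

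Assume that both conclusions hold. We have $w_{h+1}-\bar w=n^{-1}\sum_{j\le h}(w_j^--w_j^+)$. Since $w^-$ is nonincreasing and $h\le n/2$, it follows for $k\le h$ that
$$\sum_{j\le k}(w_j-\bar w)\le\sum_{j\le k}w_j^++\frac kn\sum_{j\le h}w_j^-\le\sum_{j\le k}w_j^++\frac12\sum_{j\le k}w_j^-\le4G_k.$$
Symmetrically, $\sum_{j\le k}(\bar w-w_{n+1-j})\le4G_k$, which is the same inequality at index $n-k$.

Hence $w-\bar w\mathbf 1$ is majorized by $4g$. By Rado's theorem, a vector majorized by another is a convex combination of permutations of the latter (Marshall, Olkin and Arnold, 2011). Every spread therefore satisfies $N[u]\le4N[g]$. Since $g$ is a difference of two permutations of $e$, we have $N[g]\le2N[e]$. ∎

### A.4. Proof of Theorem 3.3

With probability at least $1-\delta-\eta$, both (3.2) and the conclusion of Theorem 3.2 hold. On this event,
$$\operatorname{dist}[\theta,C_i]=\bigl(|\hat\theta_{t_i}-\theta|-8N_{t_i}[e]\bigr)_+\le|b[t_i]|.$$
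The projection of a point onto an interval lies between that point and every point of the interval. Hence
$$|\vartheta_i-\theta|\le\max\bigl\{|\vartheta_{i+1}-\theta|,\ |b[t_i]|\bigr\}\qquad(i<m).$$
For any $k$, iterate this inequality over $i<k$ and use $\vartheta_k\in C_k$. This gives
$$|\vartheta_1-\theta|\le\max\bigl\{B[t_k],\ |\hat\theta_{t_k}-\theta|+8N_{t_k}[e]\bigr\},$$
which is the first inequality in (3.4). The second follows from (3.2). The final claim follows from $N_t[e]\le N_t[u]+N_t[\nu]$. ∎

### A.5. Proof of Example 3.1

For fixed $\Pi$, the variable $a_t^\top\Pi(u-\bar u\mathbf 1)$ is sub-Gaussian with parameter at most $\sigma\|a_t\|_2$. Averaging (A.2) over $u$ gives
$$\mathbb E\exp(\lambda N_t[u])\le(2/\alpha)\exp(\lambda^2\sigma^2\|a_t\|_2^2/2).$$
By Chernoff's bound, $N_t[u]>2\sigma\|a_t\|_2\sqrt{\log(2/\alpha)}$ has probability at most $\alpha/2$. Take a union bound over $\mathcal T$, bound $N_t[\nu]$ by (3.3), and apply Theorem 3.3. ∎

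### A.6. Proof of Theorem 3.4

All designs below have centered columns, and all grids contain $0$ and $\infty$. If $\beta^*=0$, the right-hand side of (3.5) vanishes at $t=\infty$, so (3.5) requires $\tilde\theta=0$.

Write $v_i$ for the $i$th unit vector, and let $U$ be uniform on $\{1,\dots,n\}$. In Parts 1–3, take $X=I-\mathbf 1\mathbf 1^\top/n$, $z=(n-1,-1,\dots,-1)^\top$, and $\mathcal T=\{0,\infty\}$. Then $a_0=z$. In Parts 2–5, the pilot is zero.

**Part 1.** Designate one index in each fold. If all outcomes outside a fold vanish, the pilot predicts $1$ at that fold's designated index. All its other predictions are $0$.

For a designated $i$, let $\beta^*=v_i-\mathbf 1/n$ and $u=\mathbf 1/n$. Then $y=v_i$ and $e=0$, so the bound at $t=0$ vanishes. Unless (3.5) is violated surely in one of these models, $\tilde\theta[v_i]=z_i\ne0$ for all $K$ designated indices. Under $\beta^*=0$ and $u=v_U$, it is then violated with probability at least $K/n$.

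**Part 2.** The models with $u=0$ force $\tilde\theta[y]=z^\top y$ for all $y\perp\mathbf 1$. Under $\beta^*=0$ and $u=v_U-\mathbf 1/n$, we then have $\tilde\theta=z_U\ne0$.

**Part 3.** The model $(\beta^*,u)=(0,z)$ forces $\tilde\theta[z]=0$. In the model $(\beta^*,u)=(z,0)$, the error is then $\|z\|_2^2$. By (3.3), the bound at $t=0$ is at most $L\|z\|_2^2/\sqrt{\alpha(n-1)}$. This is smaller than the error for large $n$.

**Part 4.** Put $R=10L/\sqrt\alpha$ and $\epsilon=1/(10R)$. Let $X$ have two centered, orthogonal columns of norms $1$ and $\epsilon$. Take $z=(1,1)^\top$, $\mathcal T=\{0,1,\infty\}$, and standard Gaussian noise. Consider
$$\beta'=(2R,-2R)^\top,\qquad\beta''=(2R,-(1+\epsilon^2)R)^\top.$$
Since $\|X(\beta'-\beta'')\|_2\le1/10$, the two laws of $y$ are within $1/20$ in total variation.

Under $\beta'$, we have $\theta=0$, and both modified bounds vanish at $t=\infty$. If the violation probability is below $1/3$, then $\mathbb P_{\beta'}\{\tilde\theta=0\}>2/3$, and so $\mathbb P_{\beta''}\{\tilde\theta=0\}>3/5$.

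Under $\beta''$, we have $\theta\ge0.99R$, $b[1]=0$, and $\|a_1\|_2\le1$. For large $n$, it holds with probability at least $9/10$ that $\mathrm{sd}[u]\le2$, $\mathrm{sd}[y]\le2$, and $|a_1^\top u|\le4$. On this event, both modified bounds are at most $4L/\sqrt\alpha<\theta$. They are thus violated with probability at least $1/2$.

**Part 5.** Put $k=m-2$. The stated $n$ satisfies $n<k/\delta$, $n\ge2k+1$, and $n\ge m/(4\delta)$. In particular, $2L/(n\alpha)<1$.

Let $f_j=(v_{2j-1}-v_{2j})/\sqrt2$ for $j\le k$, and complete these vectors to an orthonormal basis of $\mathbf 1^\perp$. For a large $R$, take
$$X=\sum_{j<n}R^jf_jf_j^\top,\qquad z=\sum_{j\le k}R^{j/2}f_j,\qquad\mathcal T=\{0,R,R^3,\dots,R^{2k-1},\infty\}.$$
Then
$$a_t=\sum_{j\le k}R^{-j/2}\frac{R^{2j}}{R^{2j}+t}f_j.$$

Fix $i\le2k$, and put $j=\lceil i/2\rceil$ and $t=R^{2j-1}$. As $R\to\infty$, we have $R^{j/2}a_t\to f_j$. In the noiseless model $y=X\beta^*=v_i-\mathbf 1/n$, it follows that
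$$|\theta|=\frac{R^{-j/2}}{\sqrt2},\qquad B[t]=\frac{|\theta|}{R+1},\qquad\frac{N_t[e]}{|\theta|}\to\frac2{n\alpha}.$$
The limit holds because $|f_j^\top\Pi y|$ equals $1/\sqrt2$ with probability $2/n$ and is zero otherwise. Choose $R$ so large that the right-hand side of (3.5) is below $|\theta|$ for every $i\le2k$.

Unless (3.5) is violated surely in one of these models, $\tilde\theta[v_i-\mathbf 1/n]\ne0$ for all $i\le2k$. Under $\beta^*=0$ and $u=v_U-\mathbf 1/n$, it is then violated with probability at least $2k/n>2\delta$. ∎

### A.7. Proof of Lemma 4.1

Let $Y=|a_t^\top\Pi(e-\bar e\mathbf 1)|$ and $H=\|a_t-\bar a_t\mathbf 1\|_2\|e-\bar e\mathbf 1\|_2$. Then $Y\le H$, and (A.1) gives $H^2/(n-1)=\mathbb EY^2\le H\,\mathbb EY$. Hence $H\le n\,\mathbb EY\le nN_t[e]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $M$ copies of $Y$ is uniformly within $\epsilon$ of the true one, except with probability at most $2\exp(-2M\epsilon^2)$. For $\epsilon=\alpha/(9n)$, this probability is at most $\alpha$. Outside the exceptional event, the integral in (3.1) gives
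$$|\hat N_t[e]-N_t[e]|\le H\epsilon/\alpha\le N_t[e]/9.$$
A union bound proves the first claim. The argument of Section A.4 applies to any half-widths that are at least $8N_t[e]$, which proves the second. ∎

## Appendix B. Other Choices of the Intervals

The proof of Theorem 3.3 uses only that each $N_t$ is a spread satisfying (3.2). The theorem therefore also holds for
$$N_t[x]:=\|a_t\|_2\,\mathrm{ES}_\delta\Bigl[\max_{s\in\mathcal T,\ a_s\ne0}\frac{|a_s^\top\Pi(x-\bar x\mathbf 1)|}{\|a_s\|_2}\Bigr].$$
This version avoids the union bound and is suited to fine grids.

Ordinary permutation quantiles, in contrast, do not give valid intervals, whatever constant multiplies them. Take $a=v_1-\mathbf 1/n$, $u=v_U$, and $\nu=-v_2$. Then $|a^\top u|\ge1/n$ surely, while the $(1-\alpha)$-quantile of $|a^\top\Pi e|$ is zero for $n\ge2/\alpha$.
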